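# An Exponential Gap between Monotone and Nonmonotone Line Search Algorithms in High-Dimensional Valleys

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that a nonmonotone line search can be exponentially faster than every monotone algorithm that evaluates derivatives only at its accepted iterates. The problems are nonconvex valleys with walls of stiffness $\kappa$ and a well-conditioned floor. In dimension polynomial in $\kappa$ and $\log(1/\varepsilon)$, monotone algorithms need $\Omega(\sqrt\kappa\log(1/\varepsilon))$ iterations in the worst case to reach accuracy $\varepsilon$. This holds from any starting point, even with randomization, exact line searches and derivatives of all orders. From a start high on the wall, and with the stiff variables and problem constants known, the bound is attained, while a nonmonotone search with memory one needs only $O(\log\kappa\log(1/\varepsilon))$ iterations. On the hard functions constructed for a fixed accuracy, the unmodified BFGS update with a nonmonotone Wolfe-type search needs four iterations from a suitable start, whereas every monotone algorithm needs $\Omega(\sqrt\kappa)$.

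**Keywords:** BFGS method, curved valley, iteration complexity, nonmonotone line search, unconstrained optimization

## INTRODUCTION

Consider the unconstrained problem

$$\min f(x),\quad x\in\mathbf R^n, \tag{1}$$

with optimal value $f^*$. The BFGS method generates the iterates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-B_k^{-1}g_k, \tag{2}$$

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}, \tag{3}$$

where $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Grippo *et al*. (1986) proposed to accept step lengths that increase $f$. Convergence theory for such searches was developed by Dai (2002) and Zhang and Hager (2004), and for BFGS by Han and Liu (1997) and Zhang (2013). Their usual justification is that monotone iterates creep along narrow curved valleys. Toint (1996) assessed these searches numerically, and Zhang (2013) compared several memory lengths on the Rosenbrock and Penalty functions.

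Convergence theorems do not tell us whether monotonicity is itself an obstacle, or whether a better monotone algorithm would do equally well. The complexity bounds of Cartis *et al*. (2015) and Grapiglia and Sachs (2017) for nonmonotone searches recover the order known for monotone ones. The closest lower bound known to us is due to Jarre (2013). He showed that a piecewise linear descent path along the Chebyshev-Rosenbrock valley needs exponentially many segments. His path starts on the floor of the valley and must descend along each whole segment.

On the algorithmic side, alternating short and long steps goes back to Gelfand and Tsetlin (1961). It was analyzed by Kelner *et al*. (2022) for convex functions with several scales, and by Davis *et al*. (2024) near degenerate minimizers. Altschuler and Parrilo (2023) showed that long steps accelerate gradient descent on strongly convex functions. These results do not exclude equally fast monotone algorithms.

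A nonmonotone search of the usual kind never leaves the initial level set. To separate it from all monotone algorithms, one must therefore also defeat a monotone algorithm that stays near the initial level while it travels. We do this for a class of valleys of large stiffness $\kappa$, defined by (H1) and (H2) below, in a model where derivatives are available only at accepted iterates.

- In high dimension, an algorithm that reaches accuracy $\varepsilon$ in $k$ iterations with $U$ uphill steps has, in the worst case, $U+k/\sqrt\kappa=\Omega(\log(1/\varepsilon))$. The starting point and the heights of the uphill steps are arbitrary (Theorem 1).
- Monotone algorithms still need a power of $\kappa$ iterations when the derivatives of $f/\kappa$ of orders $2,\dots,r$ are bounded, for any fixed $r$ (Theorem 2).
- On the hard functions for a fixed accuracy, a nonmonotone BFGS algorithm needs four iterations from a suitable start (Theorem 3).
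- From a high start, with the stiff variables and the constants known, the monotone bound is attained on the whole class. Memory one then reduces the dependence on $\kappa$ to a logarithm (Theorem 4).

Hiding a chain of random orthogonal vectors is a standard technique (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016; Carmon *et al*., 2020). Our fast algorithm uses the short and long steps mentioned above. The new ingredient is a valley whose downhill direction can be discovered only near its floor. A monotone algorithm must give up its height before it learns where to go.

## NONMONOTONE LINE SEARCH

Throughout, $\|\cdot\|$ is the Euclidean norm or the associated operator norm. Fix $\delta\in(0,1/2]$ and an integer $M\ge0$. We use the acceptance test of Zhang (2013):

$$f(x_{k+1})\le\max_{0\le j\le\min\{k,M\}}f(x_{k-j})-\delta\|x_{k+1}-x_k\|^2. \tag{4}$$

It combines the reference value of Grippo *et al*. (1986) with the quadratic decrease of De Leone *et al*. (1984).

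For the lower bounds we allow much more than a line search.

**Definition:** An *algorithm* starts at any point $x_0$ chosen without reference to $f$. At iteration $k$ it does the following:

- It learns the germ of $f$ at $x_k$, and hence the value and all derivatives there.
- It chooses any vector $d_k$ and learns the restriction of $f$ to $\operatorname{span}\{x_0,d_0,\dots,d_k\}$.
- It chooses $x_{k+1}$ in this span.

The choices are measurable functions of the information received and of a random seed. Step $k$ is *uphill* if $f(x_{k+1})>f(x_k)$, and $U_k$ is the number of uphill steps among the first $k$. An algorithm is *monotone* if it takes no uphill steps.

The definition covers gradient, conjugate gradient, quasi-Newton, Newton and tensor methods with any line search, including global minimization along the line. It covers trust region and regularization methods, a rejected step being an iteration with $x_{k+1}=x_k$. In particular, it covers the algorithm of Zhang (2013), which is monotone for $M=0$.

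Full gradients at rejected points are excluded. Some such restriction is necessary, since otherwise any algorithm could be made monotone by reporting its best point so far.

## ALGORITHM

The first algorithm is BFGS with test (4). Unlike the backtracking search of Zhang (2013), its line search includes a curvature condition.

**Algorithm 1:**

1° Choose $x_0$ and set $B_0=I$, $k=0$.

2° Stop if $g_k=0$. Otherwise compute $d_k$ from (2).

3° Take $\alpha_k=1$ if this step satisfies (4) and

$$|\nabla f(x_k+d_k)^Td_k|\le\tfrac12|g_k^Td_k|. \tag{5}$$

Otherwise take the first positive stationary point of $\alpha\mapsto f(x_k+\alpha d_k)$, and halve it until (4) holds.

4° Apply (3) if $s_k^Ty_k>0$, and keep $B_k$ otherwise. Increase $k$ and go to 2°.

The second algorithm uses a splitting $x=(t,z)$, in which $z$ contains the stiff variables, and constants $L\ge2$ and $\kappa\ge4$. Put

$$\sigma=\frac1{8L^3},\qquad \gamma=\frac{\sigma}{4L},\qquad D_i=(1-\gamma)^i,\qquad P=\lceil L^2\ln(64L^5\kappa^2)\rceil .$$

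**Algorithm 2:** Choose $x_0$ and a budget $U\in\{0,1,\dots,\infty\}$. Cycle $i=0,1,\dots$ is as follows.

1° Take $P$ *short steps* $z\leftarrow z-\nabla_zf/(L\kappa)$.

2° Put $G=\nabla_tf$. If $\|G\|^2<D_i/(2L)$, end the cycle.

3° If $i<U$, take the *long step* $t\leftarrow t-\sigma G$ and end the cycle.

4° Otherwise let $\bar t$ and $\bar f$ be the current values of $t$ and $f$. The remaining iterates of the cycle have the form $(\bar t-\beta G,z)$, starting with $\beta=0$. While $\beta<\sigma$, form the trial point $(\bar t-\beta'G,z')$, where

$$\beta'=\frac1{2L^3\kappa},\quad z'=z\qquad\text{if }\beta=0,$$

$$\beta'=\min\Big\{\sigma,\ \beta+\frac{\sqrt{\beta/\kappa}}{2L^4}\Big\},\quad z'=z-\frac{\nabla_zf}{L\kappa}\qquad\text{if }\beta>0.$$

Move along the ray through the trial point to the first point, at or beyond it, where $f=\bar f$ or $\beta=\sigma$.

**Remark:**

- Only step 3° can go uphill. Step 4° makes the same move in $t$ by following a level surface.
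- Step 4° uses an exact search along a line. With $U=\infty$, the algorithm needs one gradient per iteration and no function values.

**Theorems and proofs:** Write $\varphi(t)=\min_zf(t,z)$ for the *floor* of the valley and $E(t,z)=f(t,z)-\varphi(t)$ for the *height* above it. The assumptions are:

**H1:** $f$ is twice continuously differentiable, $\nabla^2_{zz}f\succeq(\kappa/L)I$, and $\nabla_zf$ is Lipschitz continuous in $(t,z)$ with constant $L\kappa$.

**H2:** $L^{-1}I\preceq\nabla^2\varphi\preceq LI$.

**H3:** The starting point satisfies $\varphi(t_0)-f^*\le1$ and $\kappa/L\le E(x_0)\le L\kappa$.

Under (H1) and (H2), the minimizer is the only stationary point of $f$. Rosenbrock's function $\frac12(1-t)^2+\frac\kappa2(z-t^2)^2$ satisfies (H2), and satisfies (H1) for bounded $t$. Assumption (H3) places the start at a distance of order one from the floor. It is used only for the upper bounds.

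We first construct the hard functions, in the scaled variables $X=(t,w)$ with $w=\sqrt\kappa\,z$. Fix a nonincreasing $C^\infty$ function $\chi$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. Put $\omega(a)=1-\chi(a+1)$.

Let $v$ be a unit vector in the $t$-space, let $u_1,\dots,u_N$ be orthonormal in the $w$-space, and let $u_0=0$. For parameters $c,K>0$ define

$$\ell=N\Big(\frac{4v^Tt}{c}-1\Big),\qquad \Gamma=\sum_{j=1}^N\omega(\ell-j+1)(u_j-u_{j-1}),\qquad \xi=w-\chi(\|X\|/K)\,\Gamma .$$

Thus $\Gamma=0$ for $v^Tt\le c/4$ and $\Gamma=u_N$ for $v^Tt\ge c/2$. For $j-1\le\ell\le j$, the vector $\Gamma$ is a convex combination of $u_{j-1}$ and $u_j$. With $\psi=\omega(\ell/N)$, put

$$F(X)=\tfrac12\|t\|^2+\tfrac12\|\xi\|^2-c\,\chi(8\|t\|)\,v^Tt\,\big[(1-\psi)\chi(8\|\xi\|)+\psi\chi(\|\xi\|/2)\big], \tag{6}$$

$$\Phi(X)=F(X)-\tfrac12\|X\|^2,\qquad X^\circ=cv+u_N .$$

The last term of (6) tilts the floor in the direction $v$. On the way to the minimizer $X^\circ$, the floor winds through $u_1,\dots,u_N$.

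**Lemma 1:** There are absolute constants $c_0\in(0,1/100]$ and $K_0\ge6$ such that, for $c\le c_0$, $K\ge K_0$ and $N\ge1$, the function $F$ is $C^\infty$ and has the following properties.

(a) $\Phi(X)=0$ if $\|X\|\ge2K$ or $t=0$.

(b) $F(X)=\frac12\|X-X^\circ\|^2-\frac12c^2$ on the convex set

$$Q=\{X:\ \|t\|\le1/8,\ v^Tt\ge c/2,\ \|w-u_N\|\le2\},$$

which contains the ball of radius $c/2$ about $X^\circ$.

(c) $\|\partial_t^i\partial_w^j\Phi\|\le C_{i+j}(K^{1-j}+c)(N/c)^i$, where $C_{i+j}$ depends only on $i+j$.

(d) The eigenvalues of $\nabla^2_{ww}F$, and those of the Hessian of $t\mapsto\min_wF(t,w)$, lie in $[1/2,3/2]$.

(e) If $F(X)\le1/10$, then $\|w-\Gamma\|<1/2$.

**Proof:** On the support of the last term of (6) we have $\|t\|\le1/4$ and $\|\xi\|\le4$. Since $\|\Gamma\|\le1$, this gives $\|X\|<6\le K$ and $\xi=w-\Gamma$. Parts (a) and (b) now follow by substitution.

For (c), the part of $\Phi$ that comes from the first two terms of (6) is

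$$-\chi(\|X\|/K)\,w^T\Gamma+\tfrac12\chi(\|X\|/K)^2\|\Gamma\|^2 .$$

The derivatives of order $l$ of $\chi(\|X\|/K)w$ and of $\chi(\|X\|/K)^2$ are $O(K^{1-l})$. The functions $\Gamma$ and $\psi$ depend only on $t$, and their derivatives of order $i$ are $O((N/c)^i)$. The last term of (6) is $c$ times a smooth function of $(t,w-\Gamma,\psi)$ with bounded derivatives. The product and chain rules give (c). The constants are independent of the dimension, because each radial cutoff is a smooth function of a squared norm.

By (c), $\|\nabla^2_{ww}F-I\|\le C_2(1/K+c)\le1/2$ for suitable $c_0$ and $K_0$. For each $t$, the intermediate value theorem gives a point $w$ on the segment $[0,\Gamma]$ with $\xi=0$. There $\nabla_wF=0$, so

$$\min_wF(t,w)=\tfrac12\|t\|^2-c\,\chi(8\|t\|)\,v^Tt .$$

Its Hessian is $I+O(c)$, which proves (d).

The last term of (6) has modulus at most $c/4$. Hence $F\le1/10$ implies $\|t\|^2+\|\xi\|^2<1/4$. Then $\|X\|<2$ and $\xi=w-\Gamma$, which proves (e). ∎

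Define the *depth* of $X$ as follows:

- It is $0$ if $\|X\|>2K$, or if $v^Tt<c/4$ and $\max\{\|t\|,\|w\|\}>1/4$.
- It is $1$ if $v^Tt<c/4$ and $\max\{\|t\|,\|w\|\}\le1/4$.
- It is $1+\min\{N,\lfloor\ell\rfloor+1\}$ otherwise.

For $v^Tt<c/4$ we have $\Phi=-c\chi(8\|t\|)\chi(8\|w\|)v^Tt$. Hence $\Phi$ vanishes near every point of depth $0$. More generally, the germ of $\Phi$ at a point of depth $q$ involves only the first $q$ vectors of the list $v,u_1,\dots,u_N$. We also have

$$F(X)\le\tfrac1{16}+\tfrac c4<\tfrac1{10}\quad\text{at points of depth }1. \tag{7}$$

We now nest $J$ copies of this function. Take $J(N+1)$ orthonormal *hidden vectors* $v_i,u_{i1},\dots,u_{iN}$, $1\le i\le J$, and let $F_i$, $\Phi_i$, $X_i^\circ$ be the corresponding objects. Put

$$\theta=\frac c{8K},\qquad X_1=X,\qquad X_{i+1}=\frac{X_i-X_i^\circ}{\theta},\qquad \hat f(X)=\tfrac12\|X\|^2+\sum_{i=1}^J\theta^{2i-2}\Phi_i(X_i). \tag{8}$$

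Let $\mathcal B_i=\{X:\|X_i\|\le2K\}$ for $i\le J$, and let $\mathcal B_{J+1}=\emptyset$. Write $\nu_i(X)$ for the depth of $X_i$ with respect to $F_i$.

**Lemma 2:** The function $\hat f$ has the following properties.

(a) If $X\in\mathcal B_{i+1}$, then $\|X_i-X_i^\circ\|\le c/4$ and $\nu_i(X)=N+1$.

(b) On $\mathcal B_i\setminus\mathcal B_{i+1}$, it equals $\theta^{2i-2}F_i(X_i)$ plus a constant.

(c) It satisfies Lemma 1(d) and every bound on second derivatives that holds for $F$. Moreover $\hat f(0,w)=\frac12\|w\|^2$ and $\min\hat f\ge-c^2$.

(d) If $\hat f(X)-\min\hat f\le c^2\theta^{2J-2}/64$, then $\nu_J(X)=N+1$.

**Proof:** Part (a) follows from $2K\theta=c/4$. In particular, the balls $\mathcal B_i$ are nested.

The condition $\|X_{i+1}\|<4K$ means that $\|X_i-X_i^\circ\|<c/2$. By Lemma 1(b) and induction, the expression for $\hat f$ in (8), truncated after term $i$, equals

$$\theta^{2i-2}F_i(X_i)-\tfrac12c^2\sum_{l<i}\theta^{2l-2}$$

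on $\{\|X_i\|<4K\}$, and everywhere if $i=1$. The remaining terms vanish outside $\mathcal B_{i+1}$. This proves (b).

It also shows that, near every point, $\hat f$ is a translated and rescaled copy of one $F_i$, with the same Hessian. The Hessian of the floor is the Schur complement of the $ww$-block at the point where the $w$-gradient vanishes, so its bounds are inherited too. The point with $X_J=X_J^\circ$ is stationary. It is therefore the minimizer $(t^*,w^*)$, and its value is $-\frac12c^2\sum_{l\le J}\theta^{2l-2}\ge-c^2$. Points with $t=0$ lie outside $\mathcal B_2$, so Lemma 1(a) completes the proof of (c).

Let $w(t)$ minimize $\hat f(t,\cdot)$. By (c),

$$\hat f(X)-\min\hat f\ge\tfrac14\|t-t^*\|^2+\tfrac14\|w-w(t)\|^2 .$$

The hypothesis of (d) gives $\|t-t^*\|\le c\theta^{J-1}/4$, so $w(t)=w^*$ by Lemma 1(b). The same inequality then gives $\|X_J-X_J^\circ\|\le c/4$, and (d) follows. ∎

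We choose the hidden vectors at random. Put

$$T=JN,\qquad \eta=\frac c{10K},\qquad m=T+\lceil2J(N+1)(T+1)/\eta^2\rceil .$$

Give each hidden vector its own block of $m$ coordinates, and draw the vectors independently and uniformly from the unit spheres of their blocks. Add one more coordinate to the $w$-space, with unit vector $e$. The dimension is $n=J(N+1)m+1$.

Order the hidden vectors as $v_1,u_{11},\dots,u_{1N},v_2,\dots$. A point $X$ *exposes* the first $\sum_i\nu_i(X)$ of them. By Lemma 2(a), the germ of $\hat f$ at $X$ involves only the exposed vectors.

In the next two lemmas an arbitrary algorithm is applied to $\hat f$, and $X^k$ denotes its $k$-th iterate.

**Lemma 3:** With probability at least $1/2$, the following holds for all $k\le T$ and all $i$. If $b$ is a hidden vector of $F_i$ that is not exposed by $X^0,\dots,X^{k-1}$, then

$$|b^TX_i^k|\le\eta\|X_i^k\|. \tag{9}$$

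**Proof:** Fix $b$ and let $\Pi$ be the orthogonal projection onto its block. Condition on the seed and on all other hidden vectors. Let $k^*$ be the index of the first iterate that exposes $b$, with $k^*=\infty$ if there is none.

Orthonormalize $\Pi X^0,\Pi d_0,\Pi d_1,\dots$ to obtain $e_0,e_1,\dots,e_T$. If a vector depends linearly on its predecessors, or is $\Pi d_k$ with $k\ge k^*$, extend the orthonormal system within the block by a fixed measurable rule instead.

The hidden vectors are orthonormal. Hence $\hat f(X)$ and the depths of $X$ depend on them only through their inner products with $X$. By induction, the numbers $b^Te_0,\dots,b^Te_k$ determine $X^0,\dots,X^k$ and whether $k<k^*$. If $k<k^*$, they also determine the germs at these iterates, and hence $d_k$. In either case they determine $e_{k+1}$.

Given these numbers, the remaining component of $b$ is therefore uniform on a sphere in the orthogonal complement of $e_0,\dots,e_k$ in the block. Thus each $(b^Te_l)^2$ with $l\le T$ has expectation at most $1/(m-T)$. By Markov's inequality,

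$$\Pr\Big\{\sum_{l=0}^T(b^Te_l)^2>\eta^2\Big\}\le\frac{T+1}{(m-T)\eta^2}\le\frac1{2J(N+1)} .$$

For $k\le\min\{k^*,T\}$, the vector $\Pi X^k$ lies in the span of $e_0,\dots,e_k$. Outside the event above, this gives $|b^TX^k|\le\eta\|\Pi X^k\|$. The vectors $X_1^\circ,\dots,X_{i-1}^\circ$ are orthogonal to the block of $b$, so $\Pi X_i^k=\theta^{1-i}\Pi X^k$, and (9) follows. A union bound over the hidden vectors finishes the proof. ∎

**Lemma 4:** On the event of Lemma 3, every $k$ with $\nu_J(X^k)=N+1$ satisfies $U_k+k/N\ge J$.

**Proof:** We may assume $k\le T$. Let $a_i$ be the first index at which $\nu_i\ge1$, and let $b_i$ be the first at which $\nu_i=N+1$. By Lemma 2(a),

$$a_1\le b_1\le a_2\le b_2\le\dots\le b_J\le k .$$

It suffices to show that $b_i-a_i\ge N$ whenever none of the steps $a_i,\dots,b_i-1$ is uphill.

The vector $v_i$ is not exposed before index $a_i$. By (9), $|v_i^TX_i^{a_i}|\le2K\eta<c/4$. Hence $\nu_i(X^{a_i})=1$, the point $X^{a_i}$ lies in $\mathcal B_i\setminus\mathcal B_{i+1}$, and $F_i(X_i^{a_i})<1/10$ by (7).

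Suppose that at some index $l$ with $a_i<l\le b_i$, the depth $\nu_i$ exceeds its previous maximum by at least two. Write $\nu_i(X^l)=1+j$. Then $j\ge2$, and neither $u_{i,j-1}$ nor $u_{ij}$ was exposed earlier. At $X_i^l=(t,w)$, the vector $\Gamma$ is a convex combination of these two vectors. By (9),

$$\|w-\Gamma\|\ge\frac{(u_{i,j-1}+u_{ij})^T(\Gamma-w)}{\sqrt2}\ge\frac{1-4K\eta}{\sqrt2}>\frac12 .$$

Thus $X^l\in\mathcal B_i\setminus\mathcal B_{i+1}$ by Lemma 2(a), and $F_i(X_i^l)>1/10$ by Lemma 1(e). Lemma 2(b) gives $\hat f(X^l)>\hat f(X^{a_i})$, which requires an uphill step.

Without uphill steps, the maximum of $\nu_i$ therefore grows by at most one per iteration. It must grow from $1$ to $N+1$, so $b_i-a_i\ge N$. ∎

**Theorem 1:** There are absolute constants $\theta\in(0,1)$, $c_1>0$ and $\kappa_0$ with the following property. For every $\kappa\ge\kappa_0$ and every integer $J\ge1$, there is a family $\mathcal F(\kappa,J)$ of $C^\infty$ functions of $O(J^3\kappa^{3/2})$ variables such that:

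(i) Each member satisfies $\|\nabla^2f\|\le2\kappa$, and satisfies (H1) and (H2) with $L=2$. Every point $(0,z_0)$ with $\|z_0\|=1$ satisfies (H3).

(ii) For every algorithm there is a member on which, with probability at least $1/2$, every $k$ with $f(x_k)-f^*\le\theta^{2J}$ satisfies

$$U_k+\frac{k}{c_1\sqrt\kappa}\ge J. \tag{10}$$

**Proof:** Take $c=c_0$, $K=K_0$ and $N=\lceil c_1\sqrt\kappa\rceil$. Let the family consist of the functions $f(t,z)=\hat f(t,\sqrt\kappa z)$, for all choices of the hidden vectors. Then $n=O(J^3N^3)$. By Lemmas 1 and 2,

$$\tfrac12\kappa I\preceq\nabla^2_{zz}f\preceq\tfrac32\kappa I,\qquad \|\nabla^2_{tz}f\|\le CN\sqrt\kappa,\qquad\|\nabla^2_{tt}f\|\le CN^2,$$

with an absolute constant $C$. For small $c_1$ and large $\kappa_0$, the last two bounds are at most $\kappa/2$. Hence $\|\nabla^2f\|\le2\kappa$, and the rest of (i) follows from Lemma 2(c).

The definition of an algorithm is invariant under linear changes of variables, and $\theta^{2J}\le c^2\theta^{2J-2}/64$. Lemmas 2(d), 3 and 4 therefore give the assertion of (ii), with the probability taken over both the function and the seed. By averaging, it holds for some fixed function. ∎

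The floors in Theorem 1 bend sharply. The next theorem shows that a gap remains when higher derivatives are $O(\kappa)$, as they are for Rosenbrock's function on bounded sets.

**Theorem 2:** Fix an integer $r\ge3$. For all sufficiently large $\kappa$, there is a family of $C^\infty$ functions, in dimension polynomial in $\kappa$, that satisfies Theorem 1(i) and whose derivatives of orders $2,\dots,r$ are $O(\kappa)$, with a constant depending only on $r$. For every monotone algorithm there is a member on which, with probability at least $1/2$, accuracy $c_0^2/64$ requires at least

$$N=\lfloor\kappa^{1/(2(r-1)^2)}\rfloor$$

iterations.

**Proof:** Put $S=\sqrt\kappa N^{1-r}\ge1$, $c=c_0/S$, $K=K_0N^{r-2}$ and $J=1$. Let

$$f(t,z)=S^2F(t/S,\sqrt\kappa z/S).$$

Consider a derivative of $f-\frac12\|t\|^2-\frac\kappa2\|z\|^2$ of order $i$ in $t$ and order $j$ in $z$, with $l=i+j\le r$. By Lemma 1(c), it is bounded by a constant times

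$$S^2N^{i+(r-1)j}(K^{1-j}+c)=O\big(\kappa N^{l-r}+\sqrt\kappa N^{(r-1)(l-1)}\big)=O(\kappa N^{l-r}).$$

The last estimate uses $N^{(r-1)^2}\le\sqrt\kappa$. This proves the derivative bounds. For $l=2$ and large $\kappa$, it also gives (H1) and $\|\nabla^2f\|\le2\kappa$. Lemma 1(d) gives (H2), and (H3) follows from $f(0,z)=\frac\kappa2\|z\|^2$ and $f^*=-c_0^2/2$.

Since $S^2c^2/64=c_0^2/64$, Lemmas 2(d), 3 and 4 give the lower bound as before. ∎

We next show that BFGS crosses the hard valley as soon as it is allowed to go uphill.

**Theorem 3:** Let $\kappa$ be sufficiently large and let $x_0=(0,e)$. For every $M\ge1$ and every $f\in\mathcal F(\kappa,1)$, Algorithm 1 satisfies

$$f(x_4)-f^*\le\theta^2 .$$

It takes one uphill step and skips no update. Every monotone algorithm needs at least $c_1\sqrt\kappa$ iterations to reach this accuracy on some member of the family, with probability at least $1/2$.

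**Proof:** The last statement is Theorem 1 with $J=1$.

Formulas (2) and (3) are invariant under linear changes of variables. We work with $F$ in the variables $(t,w)$, where $B_0=\operatorname{diag}(I,I/\kappa)$, and keep the notation $x_k$. The step norm in (4) is at most the step norm in these variables. Write $u=u_N$ and $\rho=c/\sqrt\kappa$. All vectors below lie in $\operatorname{span}\{v,e,u\}$, and the matrices are restricted to this invariant subspace. Limits are taken as $\kappa\to\infty$ in the basis $v,e,u$. The calculation is the same for every member of the family.

*First step.* We have $x_0=g_0=\sqrt\kappa e$, and $F=\frac12\|w\|^2$ on the search line. The unit step violates (4). The stationary point is $x_1=0$, which satisfies (4), and $g_1=-cv$. Formula (3) gives

$$B_1=vv^T+(e+\rho v)(e+\rho v)^T+\kappa^{-1}uu^T,\qquad d_1=c(v-\rho e).$$

*Second step.* The point $x_2=cv-c\rho e$ lies in $Q$, so $g_2=-u-c\rho e$ and $0<F(x_2)<1$. Since $F(x_0)=\kappa/2$ and $M\ge1$, test (4) holds. So does (5), because $g_2^Td_1=c^2\rho^2$ and $g_1^Td_1=-c^2$. Thus the unit step is accepted, and it is uphill. We obtain

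$$B_2=(e+\rho v)(e+\rho v)^T+\frac{y_1y_1^T}{c^2(1+\rho^2)}+\kappa^{-1}uu^T,\qquad y_1=cv-c\rho e-u .$$

*Third step.* Put $p=u+v/c$ and $q=v-u/c$, so that $p^Tq=0$. The vectors $e+\rho v$, $y_1$, $u$ converge to the basis $e$, $cq$, $u$, whose third dual vector is $p$. Hence

$$B_2\to ee^T+qq^T,\qquad \kappa^{-1}B_2^{-1}\to pp^T,\qquad \kappa^{-1}d_2\to p .$$

The unit step has a function value of order $\kappa^2$ and violates (4).

Put $\lambda=c^2/(1+c^2)$. The minimizer of $\|X-X^\circ\|^2$ along the search ray converges to

$$cv+\lambda p=X^\circ+\frac{c}{1+c^2}\,q .$$

This point and $cv$ are interior to the convex set $Q$. For large $\kappa$, that minimizer is therefore the first stationary point of $F$ on the ray. It decreases $F$ by half the squared step length, so it satisfies (4) and is $x_3$.

Now $y_2=s_2$. The term subtracted in (3) equals $g_2g_2^T/|g_2^Td_2|$, which tends to zero. Thus

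$$B_3\to ee^T+qq^T+pp^T/\|p\|^2 .$$

*Fourth step.* The limit matrix is positive definite and has the eigenvector $q$ with eigenvalue $1/\lambda$. Since $g_3\to cq/(1+c^2)$, we get $d_3+\lambda g_3\to0$. The unit step stays in $Q$ and multiplies the directional derivative by a factor tending to $1-\lambda>1/2$. It therefore violates (5).

As in the third step, $x_4$ is the minimizer of $\|X-X^\circ\|^2$ on the ray and satisfies (4). Since $g_3=x_3-X^\circ$, it follows that $x_4\to X^\circ$ and $f(x_4)-f^*\to0$. In all four steps $s_k^Ty_k>0$. ∎

We turn to upper bounds for the whole class. Let $z(t)$ minimize $f(t,\cdot)$. From (H1),

$$\frac\kappa{2L}\|z-z(t)\|^2\le E,\qquad\frac{\|\nabla_zf\|^2}{2L\kappa}\le E\le\frac{L\|\nabla_zf\|^2}{2\kappa}, \tag{11}$$

$$\|\nabla_tE\|=\|\nabla_tf-\nabla\varphi\|\le L\kappa\|z-z(t)\|\le\sqrt{2L^3\kappa E}. \tag{12}$$

A short step lowers $f$ by at least $\|\nabla_zf\|^2/(2L\kappa)$, so it multiplies $E$ by at most $1-L^{-2}$. By (12), $\sqrt E$ is Lipschitz continuous in $t$ with constant $A=\sqrt{L^3\kappa/2}$.

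**Lemma 5:** Assume (H1)-(H3). Then cycle $i$ of Algorithm 2 begins with

$$\varphi-f^*\le D_i,\qquad E\le L\kappa D_i. \tag{13}$$

After step 1° we have $f-f^*\le2D_i$. After a long step we have $E\le\kappa D_i/(4L)$. Step 4° takes at most $6L^4\sqrt\kappa+2$ iterations, none of them uphill.

**Proof:** For $i=0$, (13) follows from (H3). Assume it for $i$. After step 1°, $E\le D_i/(64L^4\kappa)$. Hence $f-f^*\le2D_i$ and, by (12),

$$\|G-\nabla\varphi\|\le2A\sqrt E\le\tfrac14\sqrt{D_i/(2L)}. \tag{14}$$

If the cycle ends in step 2°, then $\varphi-f^*\le\frac L2\|\nabla\varphi\|^2\le\frac{25}{64}D_i$, and (13) holds for $i+1$.

Otherwise the right side of (14) is at most $\|G\|/4$. Then $\|G\|\le\frac43\|\nabla\varphi\|\le2\sqrt{LD_i}$, and

$$\frac{d}{d\beta}\varphi(t-\beta G)\le-\big(\tfrac34-L\beta\big)\|G\|^2\le-\tfrac12\|G\|^2,\qquad0\le\beta\le\sigma. \tag{15}$$

Thus $\varphi(t-\sigma G)-f^*\le D_i-\sigma D_i/(4L)=D_{i+1}$.

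After a long step, the square root of the height is at most $\sqrt E+A\sigma\|G\|\le\frac12\sqrt{\kappa D_i/L}$. This gives the stated bound, and (13) for $i+1$.

In step 4°, we claim that every trial point has $f\le\bar f$. At the first trial point, $E$ has increased by at most

$$2A\sqrt E\,\beta'\|G\|+A^2\beta'^2\|G\|^2\le\tfrac12\beta'\|G\|^2,$$

and (15) compensates for this increase.

A later iterate with $\beta<\sigma$ has $f=\bar f$, so $E\ge\frac12\beta\|G\|^2$ by (15). The short step in the trial formula lowers $\sqrt E$ by at least $\sqrt E/(2L^2)$. The move in $t$ raises it by at most $A(\beta'-\beta)\|G\|\le\sqrt E/(2L^2)$. Since $\varphi$ decreases, the claim follows. Step 4° is therefore well defined and takes no uphill step.

After the first iteration, $\beta\ge1/(2L^3\kappa)$, which implies $\beta'\le2\beta$. Each further iteration except the last thus increases $\sqrt\beta$ by at least $1/(6L^4\sqrt\kappa)$. This gives the iteration count. At the end, $E\le\bar f-f^*\le2D_i\le L\kappa D_{i+1}$. ∎

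**Theorem 4:** Assume (H1)-(H3), let $0<\varepsilon\le1/2$, and put $I=\lceil\gamma^{-1}\ln(2/\varepsilon)\rceil$.

(i) Algorithm 2 takes at most $U$ uphill steps and reaches $f-f^*\le\varepsilon$ within

$$(I+1)(P+1)+\max\{I-U,0\}\,(6L^4\sqrt\kappa+2)$$

iterations.

(ii) Let $U=\infty$, and let $\kappa$ be sufficiently large in terms of $L$. Then these iterations satisfy (4) if $M\ge(I+1)(P+1)$. If one additional line search is inserted after each iteration, the resulting sequence satisfies (4) with $M=1$.

**Proof:** Part (i) follows by applying Lemma 5 to $I$ complete cycles and to step 1° of the next cycle.

For (ii), let $p_0=x_0,p_1,\dots$ be the iterates, and put $R_0=f(x_0)-f^*\ge\kappa/L$. If $p_{j+1}$ is produced in cycle $i$, then

$$f(p_{j+1})-f^*\le\Big(1-\frac1{2L^2}\Big)R_0D_i,\qquad\|p_{j+1}-p_j\|^2\le2D_i\le\frac{2L}\kappa R_0D_i. \tag{16}$$

For the short steps of cycle $0$, the first bound holds because $E(x_0)\ge R_0/2$. All other points have $E\le\kappa D_i/(3L)$ by Lemma 5 and its proof, and hence $f-f^*\le R_0D_i/2$ when $\kappa\ge6L$. The second bound follows from (11) and (13) for short steps, and from $\|G\|\le2\sqrt{LD_i}$ for long steps.

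For large $\kappa$, (16) gives $f(p_{j+1})\le f(x_0)-\delta\|p_{j+1}-p_j\|^2$. This is the first assertion of (ii).

For $M=1$, use the sequence $p_0,p_1,p_1',p_2,p_2',\dots$, where $p_0'=p_0$. For $j\ge1$, choose $p_j'$ on any ray from $p_j$ in a $z$-direction so that

$$f(p_j')=f(p_{j-1}')-\delta\|p_j'-p_j\|^2. \tag{17}$$

By continuity and (H1), such a point exists if $f(p_j)\le f(p_{j-1}')$. The step to $p_j'$ then satisfies (4) with $M=1$.

Put $R_j=f(p_j')-f^*$. The points $p_j$ and $p_j'$ have the same $t$ and have height at most $R_{j-1}$. By (11) and (17),

$$\|p_j'-p_j\|^2\le\frac{8L}\kappa R_{j-1},\qquad R_j\ge\Big(1-\frac{8L}\kappa\Big)R_{j-1}.$$

For large $\kappa$ we have $8L/\kappa\le1/2$ and $(1-8L/\kappa)^{P+1}\ge1-\gamma$. If $p_{j+1}$ is produced in cycle $i$, then $j\le(i+1)(P+1)$, and so $R_j\ge(1-\gamma)R_0D_i$. Using (16) and $\delta\le1/2$, we find

$$f(p_{j+1})-f^*+\delta\|p_{j+1}-p_j'\|^2\le\Big(\frac{1-1/(2L^2)+2L/\kappa}{1-\gamma}+\frac{16L}\kappa\Big)R_j\le R_j .$$

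The last inequality holds for large $\kappa$ because $\gamma<1/(2L^2)$. The estimate is also valid for $j=0$. Thus the step from $p_j'$ to $p_{j+1}$ satisfies (4). In particular $f(p_{j+1})\le f(p_j')$, so the construction continues by induction. ∎

## CONCLUSION

Fix $L\ge2$, and let $\kappa$ be large and $\varepsilon$ small. Theorem 1 with $J=\lfloor\ln\varepsilon/(2\ln\theta)\rfloor$, together with Theorems 3 and 4, gives Table 1. The worst case is taken over all dimensions, and randomized algorithms must succeed with probability greater than $1/2$.

Table 1: Worst-case numbers of iterations

| Problems | Best monotone algorithm | Test (4) with $M=1$ |
|---|---|---|
| (H1)-(H3), accuracy $\varepsilon$ | $\Theta(\sqrt\kappa\log(1/\varepsilon))$ | $O(\log\kappa\log(1/\varepsilon))$ |
| $\mathcal F(\kappa,1)$, start $(0,e)$, accuracy $\theta^2$ | $\Theta(\sqrt\kappa)$ | At most 4, by Algorithm 1 |

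- In these valleys, monotonicity is itself the obstacle. Higher derivatives, exact searches and randomization do not remove it.
- The nonmonotone algorithms gain their speed without leaving the initial level set.
- On the order of $\log(1/\varepsilon)$ uphill steps are necessary and sufficient to replace $\sqrt\kappa$ by $\log\kappa$.

The lower bounds require high dimension, since in our model $n$ iterations can reveal the whole function. Theorem 4 requires the splitting $(t,z)$ and the constants $L$ and $\kappa$. Theorem 3 requires neither, but it concerns only the family $\mathcal F(\kappa,1)$. We have not proved a logarithmic bound for BFGS on the whole class.
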